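# Discounted Quotas and the Price of Truthful Play in Multi-Stage Contracts with Non-Myopic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal (she) posts bounded linear incentives for $T$ stages to an agent (he) whose smooth, strongly convex cost she does not know. She observes his actions, may randomize, and does not discount, while he discounts by a known factor $\gamma$. We ask how much she can learn and exploit while keeping his myopic best response exactly optimal at every stage. Any *discounted quota* induces such truthful play: the agent's actions affect when each incentive is posted, but not its expected discounted frequency. For nonparametric classes of costs satisfying a convexity and openness condition, we prove that every truthful policy has this form along truthful play. For these classes we determine the attainable regrets, for all types at once, up to an explicit additive error. With scalar incentives, the minimax regret of truthful policies is $(I^*+o(1))/(1-\gamma)$ as $\gamma\to1$ and $\gamma^T\to0$, where $I^*$ is an entropy integral that does not depend on $T$. Finally, in general Stackelberg games, any procedure with $q$ best-response queries and $N$ possible transcripts can be run truthfully within $2q+(\ln N)/(1-\gamma)$ stages. The coefficient of $\ln N$ is asymptotically optimal in the worst case, even among policies that are not truthful.

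## 1 Introduction

Operators of traffic networks, power grids and insurance pools often set rewards using data about the people being rewarded. A planner who pays for eco-driving, for example, would like to try a few reward rates on a driver and then settle on the best one. A driver who foresees this has a reason to distort his responses.

For myopic agents, adaptive incentive design has convergence and regret guarantees (Ratliff and Fiez, 2021; Vasileiou et al., 2026). For an agent with discount factor $\gamma$, a natural scale of regret is his effective horizon $H=\sum_{t=1}^T\gamma^{t-1}$. Amin et al. (2013) prove an $\Omega(H)$ lower bound for pricing, and Zuo (2026) matches its order with menus.

Haghtalab et al. (2022) treat general Stackelberg games by delaying the principal's reactions, which makes the agent's responses approximately myopic. Their reduction requires a learning algorithm that tolerates the remaining errors. In its generic form it multiplies the regret by the delay, although they obtain additive bounds in several applications. Delays are also used for linear contracts by Zuo (2024) and for generalized principal-agent problems by Wu et al. (2025). Güçlü et al. (2026) instead impose a budget on the agent's manipulation.

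Dahleh et al. (2024) ask for *truthful play*, in which the myopic response is exactly optimal. For deterministic two-stage contracts with a continuum of types, they show that only a constant second-stage incentive achieves it. They recover reactive incentives with two types, or with an infinite penalty for inconsistent actions. This leaves open whether a principal who uses only linear incentives can learn a continuous type and profit from it under truthful play, and at what cost.

In this paper, we answer this question for any finite number of stages and an unknown smooth, strongly convex cost. We assume that the principal observes actions without noise and knows $\gamma$. Section 3.1 shows that, for a sufficiently rich class of costs, truthfulness forces the expected discounted frequency of every set of incentives to be the same for all types. Conversely, making these frequencies independent of the agent's actions guarantees truthfulness for any utility. The principal is thus left with control over timing. This is worthless to her when $\gamma=1$. When $\gamma<1$, she can post the incentives she dislikes early and keep the good ones for the many later stages to which the agent gives little weight.

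Sections 3.2 and 3.3 compute the value of this freedom. Settling on a set of incentives that holds a share $g$ of the quota takes about $\ln(1/g)/(1-\gamma)$ stages when $T$ is large and $\gamma$ is near one. This yields a regret formula that bounds every truthful policy from below and is attained up to an additive error. For scalar incentives and fixed $\gamma<1$, the regret remains bounded as $T$ grows.

Section 4 turns to general Stackelberg games. There we give a reduction to myopic learning that has additive overhead and requires no tolerance to errors. We also show that, for finite games and worst-case agent preferences, the regret formula bounds all policies. Unlike delays, our policies need the exact value of $\gamma$. Corollary 1 shows that exact truthfulness over an interval of discount factors rules out learning.

Discounted quotas were introduced by Frankel (2016), who proves that menus of them are optimal in a repeated contracting environment and studies their dynamics with i.i.d. states. Undiscounted quotas appear in Jackson and Sonnenschein (2007), and Frankel (2014) gives them a max-min justification in the spirit of our Theorem 4. Gains from unequal patience are studied by Lehrer and Pauzner (1999), and the futility of learning a fixed type under equal patience goes back to Baron and Besanko (1984). Our contributions are the necessity of quotas for truthful play, the regret formula, and the reduction.

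## 2 Problem Definition

We use the stage game of Dahleh et al. (2024), with vector incentives in a bounded set and with the whole cost function as the agent's type. This section describes that game and then defines the multi-stage contract.

### 2.1 Notations and Preliminaries

Let $U=[0,1]^d$ and $A=\mathbb R^d$. We write $\lambda$ for Lebesgue measure on $U$ and $\delta_u$ for the unit mass at $u$. The total mass of a measure $Q$ is $|Q|$, and its restriction to $S$ is $Q|_S$. The *level-$j$ cubes* are the $2^{jd}$ cubes of side $2^{-j}$ that partition $U$. The space of smooth, compactly supported functions on $\mathbb R^d$ is $C_c^\infty$.

The conjugate and the Bregman divergence of a differentiable convex function $\phi$ are
$$\phi^\star(u)=\sup_{a}\,[u\cdot a-\phi(a)],\qquad D_\phi(\hat a,a)=\phi(\hat a)-\phi(a)-\nabla\phi(a)\cdot(\hat a-a).$$

### 2.2 Single-stage Stackelberg Game

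The principal posts $u\in U$, and an agent of type $\phi\in\Phi$ chooses $a\in A$. Their utilities are
$$v_{\rm p}(u,a)=\rho(a)-u\cdot a,\qquad v_{\rm a}(u,a;\phi)=u\cdot a-\phi(a).$$

**Assumption 1.** The function $\rho$ is locally Lipschitz. There are constants $0<\alpha\le\beta$ and $B$ such that each $\phi\in\Phi$ is $C^2$, satisfies $\alpha\,\mathrm{Id}\preceq\nabla^2\phi\preceq\beta\,\mathrm{Id}$, and has a minimizer of norm at most $B$. ⋄

**Assumption 2.** The set $\Phi^\star=\{\phi^\star:\phi\in\Phi\}$ is nonempty and convex. For every $V\in\Phi^\star$ and $\psi\in C_c^\infty$, we have $V+\varepsilon\psi\in\Phi^\star$ whenever $|\varepsilon|$ is small enough. ⋄

Assumption 1 is in force throughout Sections 2 and 3. Assumption 2 is needed only for necessity and lower bounds.

**Example 1.** Let $d=1$, and suppose the cost is believed to be close to $\theta a^2/2$ for some $\theta\in[\theta_L,\theta_H]$, with $\theta_L>0$. Let $\Phi^\star$ consist of the functions $u^2/(2\theta)+\psi(u)$ with $\psi\in C_c^\infty$ and $\|\psi\|_{C^2}<c$. For any $c\in(0,1/\theta_H)$, this class meets both assumptions. An arbitrarily small doubt about the shape of the cost is therefore enough. ⋄

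**Lemma 1.** The agent's unique best response to $u$ is $a_\phi(u)=\nabla\phi^\star(u)$, and for all $a\in A$,
$$0\le\phi^\star(u)-v_{\rm a}(u,a;\phi)\le\tfrac\beta2\,|a-a_\phi(u)|^2.\tag{1}$$
The functions $r_\phi(u)=v_{\rm p}(u,a_\phi(u))$, $\phi\in\Phi$, have a common Lipschitz constant $L>0$ for the sup norm on $U$. ⋄

*Proof.* The best response solves $\nabla\phi(a)=u$, and $(\nabla\phi)^{-1}=\nabla\phi^\star$. The middle term of (1) equals $D_\phi(a,a_\phi(u))$. Finally, $a_\phi$ is $(1/\alpha)$-Lipschitz and $|a_\phi(0)|\le B$, so all best responses lie in one ball, on which $\rho$ is Lipschitz. ∎

The principal's *loss* relative to the Stackelberg equilibrium is $\ell_\phi=\max_U r_\phi-r_\phi$, which takes values in $[0,L]$. Considering a cube around a maximizer gives
$$\lambda(\ell_\phi\le\varepsilon)\ge(\varepsilon/L)^d\qquad\text{for }0\le\varepsilon\le L.\tag{2}$$

### 2.3 Multi-stage Contract with Unknown Cost

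> **Multi-stage contract**
>
> The principal commits to a *policy*, which is a sequence of measurable maps $\sigma_1,\dots,\sigma_T$. At each stage $t=1,\dots,T$:
> 1. An independent uniform variable $\xi_t\in[0,1]$ is drawn publicly. The *history* is $h_t=(\xi_1,a_1,\dots,a_{t-1},\xi_t)$.
> 2. The incentive $u_t=\sigma_t(h_t)\in U$ is posted.
> 3. The agent chooses $a_t\in A$ as a measurable function of $h_t$, and the principal observes it.

There are no other payments or penalties. The agent maximizes the expectation of $\sum_t w_t v_{\rm a}(u_t,a_t;\phi)$, where $w_t=\gamma^{t-1}$ and the principal knows $\gamma\in(0,1]$. Let $W_t=\sum_{s=t}^Tw_s$, with $W_t=0$ for $t>T$, so that $H=W_1$. Since $W_t\le Hw_t$,
$$W_{t+1}\le(1-1/H)\,W_t\le e^{-1/H}W_t.\tag{3}$$

A type $\phi$ is *consistent* with $h_t$ if $a_s=a_\phi(u_s)$ for all $s<t$.

**Definition 1.** A policy *induces truthful play* if, at every history $h_t$ and for every type $\phi$ consistent with it, playing $a_s=a_\phi(u_s)$ for all $s\ge t$ maximizes the agent's expected continuation utility. The *regret* of such a policy is $R(\phi)=\sum_{t=1}^T\mathbb E\,\ell_\phi(u_t)$, computed under truthful play. ⋄

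## 3 Multi-stage Contract with Discounted Quotas

In this section, we identify the policies that induce truthful play and then optimize over them.

### 3.1 Characterizing Truthful Play

A history $h=h_t$ and a continuation strategy of the agent determine a measure on $U$,
$$M_h(E)=\mathbb E\Big[\sum_{s>t}w_s\mathbf 1\{u_s\in E\}\,\Big|\,h\Big].$$
We write $M_h^V$ for this measure when the strategy is $a_s=\nabla V(u_s)$, $s\ge t$.

**Definition 2.** A policy is a *quota policy* if, at every history $h$, the measure $M_h$ is the same for all continuation strategies. ⋄

**Theorem 1.**

(i) Under a quota policy, a continuation strategy is optimal iff it almost surely best-responds at every stage. In particular, the policy induces truthful play.

(ii) Under Assumption 2, suppose that a policy induces truthful play. Then, at every history $h$, the measure $M_h^{\phi^\star}$ is the same for all types $\phi$ consistent with $h$. In particular, there is a probability measure $\mu$ on $U$ such that, under truthful play,
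$$\sum_{t=1}^Tw_t\,\mathbb P_\phi(u_t\in\cdot\,)=H\mu\qquad\text{for every }\phi\in\Phi.\quad\diamond\tag{4}$$

Part (ii) assumes no continuity of the policy, and it allows the principal to punish inconsistent actions with any later incentives.

*Proof. Sufficiency (i).* By Lemma 1, the continuation utility at $h=h_t$ is at most $w_t\phi^\star(u_t)+\int\phi^\star\,dM_h$. Equality holds iff the agent almost surely best-responds at every stage. Under a quota policy, this bound does not depend on his strategy.

*Necessity (ii).* Let $\mathcal V(h)$ be the set of conjugates of the types consistent with $h=h_t$. It is convex, since it is cut out of $\Phi^\star$ by the linear conditions $\nabla V(u_s)=a_s$ for $s<t$. We prove by backward induction on $t$ that $M_h^V$ is constant on $\mathcal V(h)$. For $t=T$ it is zero.

Let $t<T$. Writing $h'=(h,\nabla V(u_t),\xi)$, we have
$$M_h^V=\int_0^1\big[w_{t+1}\delta_{\sigma_{t+1}(h')}+M_{h'}^V\big]\,d\xi .$$
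Each $V\in\mathcal V(h)$ belongs to $\mathcal V(h')$. By the induction hypothesis, $M_h^V$ therefore depends on $V\in\mathcal V(h)$ only through $\nabla V(u_t)$.

An agent with conjugate $V$ can imitate one with conjugate $\hat V$ at all remaining stages. By (1), truthfulness implies that for $V,\hat V\in\mathcal V(h)$,
$$\int V\,d\big(M_h^{\hat V}-M_h^V\big)\le\frac{\beta H}2\max_U|\nabla\hat V-\nabla V|^2.\tag{5}$$

Fix $V_0,V_1\in\mathcal V(h)$. Put $\chi=V_1-V_0$, and for $x\in[0,1]$ put $V_x=V_0+x\chi$ and $m_x=M_h^{V_x}$. Take any $\psi\in C_c^\infty$ whose gradient vanishes at $u_1,\dots,u_t$. Choose $\varepsilon>0$ so that $V_0\pm\varepsilon\psi$ and $V_1\pm\varepsilon\psi$ lie in $\Phi^\star$. By convexity, the functions $V_x\pm\varepsilon\psi$ lie in $\mathcal V(h)$ for every $x$. They have the same gradient at $u_t$ as $V_x$, so they also generate $m_x$.

Apply (5) to the pairs $(V_x+\varepsilon\psi,\,V_y+\varepsilon\psi)$ and $(V_y-\varepsilon\psi,\,V_x-\varepsilon\psi)$, and add. With $K=\beta H\max_U|\nabla\chi|^2$, this gives
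$$\int\big(2\varepsilon\psi-(y-x)\chi\big)\,d(m_y-m_x)\le K(y-x)^2 .$$
Take $x=(j-1)/n$ and $y=j/n$, and sum over $j=1,\dots,n$. The sum telescopes to
$$\int\big(2\varepsilon\psi-\chi/n\big)\,d(m_1-m_0)\le K/n .$$
Letting $n\to\infty$, and then replacing $\psi$ by $-\psi$, we obtain $\int\psi\,dm_1=\int\psi\,dm_0$.

The restrictions to $U$ of the admissible functions $\psi$ form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem they are dense in $C(U)$. Hence $m_1=m_0$, which completes the induction.

Every type is consistent with $h_1=\xi_1$. Integrating $\delta_{u_1}+M_{h_1}^{\phi^\star}$ over $\xi_1$ gives (4). ∎

The theorem identifies two situations in which learning is useless.

**Corollary 1.** Let Assumption 2 hold.

(i) If $\gamma=1$, every policy that induces truthful play has the same regret, for every type, as some policy that ignores the agent's actions.

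(ii) If a policy induces truthful play for $T-1$ distinct discount factors, then the law of each $u_t$ does not depend on the type. ⋄

*Proof.* In case (i), equation (4) gives $R(\phi)=T\int\ell_\phi\,d\mu$, which is the regret of drawing incentives independently from $\mu$. For (ii), fix types $\phi,\hat\phi$ and a Borel set $E$. The law of $u_1$ is the same for both types. By (4), the polynomial
$$\sum_{t=2}^Tz^{t-2}\big[\mathbb P_\phi(u_t\in E)-\mathbb P_{\hat\phi}(u_t\in E)\big]$$
has $T-1$ roots and degree at most $T-2$, so it is zero. ∎

For $T=2$, part (ii) is the counterpart, for nonparametric types and randomized policies, of the impossibility result of Dahleh et al. (2024). A third stage already changes the conclusion.

**Example 2.** Let $T=3$ and $\gamma=1/2$, and fix two incentives. After seeing $a_1$, the principal selects one of them by any rule. She posts it with probability $1/4$ at stage 2, posting the other one otherwise, and with probability one at stage 3. Over these two stages, each incentive receives expected weight $3/8$ regardless of her selection, so play is truthful. Yet her selected incentive is posted $5/4$ times on average, and the other only $3/4$ times. She need not observe $a_2$ or $a_3$. ⋄

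### 3.2 Spending a Quota

Let $\tau:[0,1]\to[0,T]$ be the piecewise linear function with $\tau(W_{k+1}/H)=k$ for $k=0,\dots,T$. Thus $\tau(g)$ is the time at which a fraction $g$ of the agent's total weight remains. It is decreasing, and it is convex because the weights are nonincreasing. For a probability measure $\mu$ and a bounded measurable $\ell\ge0$, define
$$J(\mu,\ell)=\int_0^\infty\tau\big(\mu(\ell\le\varepsilon)\big)\,d\varepsilon,\qquad I(\mu,\ell)=\int_0^\infty\ln\frac1{\mu(\ell\le\varepsilon)}\,d\varepsilon .$$
The second expression has the form of a majorizing-measure integral (Talagrand, 1996), with sublevel sets of the loss in place of balls.

**Lemma 2.**

(a) If $f\in[0,1]^T$ and $\sum_tw_tf_t=H(1-g)$, then $\sum_tf_t\ge\tau(g)$. Equality holds when $f=(1,\dots,1,s,0,\dots,0)$.

(b) We have $H(1-g)\le\tau(g)\le H\ln(1/g)$. If $\gamma<1$, then also $\gamma^{\tau(g)}\le g+\gamma^T$.

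(c) If random incentives satisfy $\sum_tw_t\mathbb P(u_t\in\cdot\,)=H\mu$, then $\sum_t\mathbb E\,\ell(u_t)\ge J(\mu,\ell)$. ⋄

*Proof.* The equality in (a) is the definition of $\tau$. The inequality follows because moving a given amount of weighted mass to an earlier stage cannot increase $\sum_tf_t$.

For (b), write $\tau(g)=k+s$ with an integer $0\le k<T$ and $s\in[0,1]$. Then $H(1-g)=w_1+\dots+w_k+sw_{k+1}\le k+s$. By (3),
$$g=\frac{W_{k+1}-sw_{k+1}}H\le e^{-k/H}(1-s/H)\le e^{-(k+s)/H}.$$
For $\gamma<1$, we have $(1-\gamma^T)g+\gamma^T=(1-s)\gamma^k+s\gamma^{k+1}\ge\gamma^{k+s}$.

For (c), apply (a) to $f_t=\mathbb P(\ell(u_t)>\varepsilon)$ and integrate over $\varepsilon$. ∎

Part (b) and (2) give
$$H\int\ell\,d\mu\le J(\mu,\ell)\le H\,I(\mu,\ell),\qquad I(\lambda,\ell_\phi)\le dL.\tag{6}$$

We construct quota policies by keeping a *ledger*, a measure $Q_t$ of mass $W_t$ that records the unspent quota. The initial ledger $Q_1$ is fixed in advance, and the stages are divided into blocks. When a block starts at stage $t$, the principal uses the play before that stage to choose the block's last stage $e\le T$ and a joint law for $(u_t,\dots,u_e)$. Its marginals $p_s$ must satisfy $\sum_{s=t}^ew_sp_s\le Q_t$. She draws the whole block using $\xi_t$ and sets
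$$Q_{e+1}=Q_t-\sum_{s=t}^ew_sp_s .$$

**Lemma 3.** Every policy that keeps a ledger is a quota policy. ⋄

*Proof.* Fix a history $h$ inside a block that ends at stage $e$. It determines the remaining incentives of the block and the measure $Q_{e+1}$. The final ledger has mass zero, so $\sum_{s>e}w_sp_s=Q_{e+1}$ on every path. Each $p_s$ is the conditional law of $u_s$ given the play before its block. Taking expectations, the stages after $e$ contribute exactly $Q_{e+1}$ to $M_h$, whatever the agent does. ∎

Our basic operation is to *reduce* the ledger $Q$ to a nonzero measure $Q'\le Q$. The principal splits $Q-Q'$ into finitely many pieces and puts them in some order. In one-stage blocks, she takes the next $w_t$ units of mass as $w_tp_t$, using each piece proportionally. If a positive mass smaller than $w_t$ remains, she completes that stage with a multiple of $Q'$. Afterwards the ledger is a multiple of $Q'$. The measure $Q'$ is untouched before the last stage, so by (3) the number of stages is at most
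$$1+H\ln\big(|Q|/|Q'|\big).\tag{7}$$

Suppose that the ledger at stage $t$ is $W_t\nu$, and that its mass on a set $E$ is spent before any other mass. Then
$$\sum_{s\ge t}\mathbb P(u_s\in E)\le\tau\big(1-\nu(E)\big).\tag{8}$$
Indeed, these probabilities have the form $(1,\dots,1,s,0,\dots,0)$. When shifted to start at stage 1, their weighted sum is $(W_t/w_t)\nu(E)\le H\nu(E)$, and the equality in Lemma 2(a) applies.

### 3.3 Optimal Regret under Continuous Types

A principal who knew the type would spend her quota in decreasing order of loss. The next theorem shows that she can come close to this while learning, and that no truthful policy does better.

**Theorem 2.**

(i) Under Assumption 2, for every policy that induces truthful play there is a probability measure $\mu$ on $U$ such that
$$R(\phi)\ge J(\mu,\ell_\phi)\qquad\text{for all }\phi\in\Phi .$$

(ii) For every probability measure $\mu$ on $U$ there is a quota policy such that, for all $\phi\in\Phi$,
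$$R(\phi)\le J(\mu,\ell_\phi)+56L\,(d+\ln H)\,H^{d/(d+1)}+18L\,T^{1-1/d}.\quad\diamond$$

The construction includes successive elimination of cubes, a standard device in Lipschitz optimization; see Kleinberg et al. (2008) for adaptive refinement and Hansen et al. (1991) for integral bounds on the number of evaluations. Here it has to be carried out within a quota fixed in advance.

*Proof.* Part (i) follows from (4) and Lemma 2(c). For (ii), put
$$k=\Big\lfloor\frac{\log_2H}{d+1}\Big\rfloor,\qquad\eta=2^{-k},\qquad n=\eta^{-d},\qquad\bar\mu=(1-\eta)\mu+\eta\lambda .$$
Then $\eta^{-(d+1)}\le H$ and $n\le\eta H\le2H^{d/(d+1)}$. Let $x_1,\dots,x_n$ be the centers of the level-$k$ cubes.

*The policy.* The initial ledger is $\sum_{t\le n}w_t\delta_{x_t}+W_{n+1}\bar\mu$. The principal runs the following phases until the horizon ends.

1. She posts $x_1,\dots,x_n$ and records her utilities. For $u\in U$, let $\hat\ell(u)$ be the largest record minus the record of the cube containing $u$. Let $S_k=\{\hat\ell\le L\eta\}$.
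2. She reduces the ledger to $W_{n+1}\eta\lambda|_{S_k}$, spending the excess cube by cube in decreasing order of $\hat\ell$.
3. For $j=k+1,k+2,\dots$, the ledger is a multiple of $\lambda|_{S_{j-1}}$. In one block, called a *sweep*, she visits the level-$j$ cubes of $S_{j-1}$ in uniformly random order. She posts a uniform point of each and records her utility. Let $S_j$ be the union of the cubes whose record is within $L2^{-j}$ of the best record of this sweep. She then reduces the ledger to its restriction to $S_j$.

Every marginal of a sweep is uniform on $S_{j-1}$, even if the horizon cuts the sweep short. A sweep is therefore feasible and leaves the ledger uniform on $S_{j-1}$. The sets $S_j$ are nonempty whatever the agent does. By Lemma 3, this is a quota policy, and we may compute its regret under truthful play. Fix $\phi$, write $\ell=\ell_\phi$, and let $\ell(u^*)=0$.

*Phases 1 and 2.* Phase 1 costs at most $Ln\le L\eta H$. Each record is within $L\eta/2$ of $r_\phi$ throughout its cube, so $|\hat\ell-\ell|\le L\eta$. Hence
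$$\ell\le2L\eta+(\hat\ell-L\eta)_+ .$$
Since $\lambda(S_k)\ge\eta^d$, Phase 2 lasts at most $1+H\ln H$ stages by (7). For $\varepsilon\ge L\eta$, the set $\{\hat\ell>\varepsilon\}$ is disjoint from $S_k$, and its mass is spent first. By (8), the expected sum of $(\hat\ell(u_t)-L\eta)_+$ over Phase 2 is at most
$$\int_{L\eta}^\infty\tau\big(\bar\mu(\hat\ell\le\varepsilon)\big)\,d\varepsilon\le\int_{L\eta}^\infty\tau\big(\bar\mu(\ell\le\varepsilon-L\eta)\big)\,d\varepsilon=J(\bar\mu,\ell).$$
Convexity of $\tau$ and (6) give $J(\bar\mu,\ell)\le J(\mu,\ell)+dL\eta H$. The first two phases thus cost at most
$$J(\mu,\ell)+L\eta H\,(3+d+2\ln H).\tag{9}$$

*Phase 3.* We claim that $u^*\in S_j$ and that $\ell\le3L2^{-j}$ on $S_j$. For $j=k$, this follows from $|\hat\ell-\ell|\le L\eta$. Suppose $u^*\in S_{j-1}$. The level-$j$ cube containing $u^*$ has a record of at least $r_\phi(u^*)-L2^{-j}$, and no record exceeds $r_\phi(u^*)$, so that cube is retained. Every retained cube has a record of at least $r_\phi(u^*)-2L2^{-j}$, and $r_\phi$ varies by at most $L2^{-j}$ on it. This proves the claim.

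Every incentive posted at level $j$ lies in $S_{j-1}$, so its loss is at most $6L2^{-j}$. By (7), the reduction at level $j$ lasts at most $1+Hjd\ln2\le2Hjd$ stages. All these reductions together cost at most
$$12LdH\sum_{j>k}j2^{-j}=12L\eta H\,d(k+2)\le12L\eta H\,(\log_2H+2d).\tag{10}$$

Given the past, the sweep at level $j$ has expected cost at most
$$2^{jd}\int_{S_{j-1}}\ell\,d\lambda\le2^{j(d-1)}\int_U2^j\ell\;\mathbf 1\{2^j\ell\le6L\}\,d\lambda .$$
At each point of $U$, the last integrands form a geometric series in $j$ with sum at most $12L$. The sweeps with $2^{jd}\le T$ therefore cost at most $12LT^{1-1/d}$ in total. In every other sweep, each stage costs at most $6LT^{-1/d}$. Hence all sweeps together cost at most $18LT^{1-1/d}$.

Finally, (9) and (10) add up to at most $J(\mu,\ell)+28L\eta H(d+\ln H)$, and $\eta H\le2H^{d/(d+1)}$. ∎

Since Theorem 2 holds for all types simultaneously, it applies to the expected regret under any prior as well as to the worst case. For the latter, define
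$$R^*=\inf_{\text{truthful policies}}\ \sup_{\phi\in\Phi}R(\phi),\qquad I^*=\inf_\mu\,\sup_{\phi\in\Phi}I(\mu,\ell_\phi)\le dL .$$

**Corollary 2.** Fix $d$, $\rho$ and $\Phi$ satisfying Assumptions 1 and 2.

(i) If $\gamma\uparrow1$, $\gamma^T\to0$ and $(1-\gamma)T^{1-1/d}\to0$, then $(1-\gamma)R^*\to I^*$. The third condition is automatic when $d=1$.

(ii) If no incentive is optimal for all types, then $I^*>0$. If in addition $d=1$, then $R^*=\Theta(H)$, uniformly in $T$ and $\gamma$. ⋄

*Proof.* (i) We have $(1-\gamma)H\to1$, so Theorem 2(ii) and (6) give $\limsup(1-\gamma)R^*\le I^*$.

For the converse, fix $\eta\in(0,1)$ and suppose $\gamma^T\le\eta^{d+1}$. Given $\mu$, let $\bar\mu=(1-\eta)\mu+\eta\lambda$. For $\varepsilon\in[\eta L,L]$ and $g=\mu(\ell_\phi\le\varepsilon)$, inequality (2) and Lemma 2(b) give
$$\bar\mu(\ell_\phi\le\varepsilon)\ge(1-\eta)(g+\gamma^T)\ge(1-\eta)\gamma^{\tau(g)}.$$
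For $\varepsilon<\eta L$, we use $\bar\mu(\ell_\phi\le\varepsilon)\ge\eta(\varepsilon/L)^d$. Integrating,
$$I(\bar\mu,\ell_\phi)\le\ln(1/\gamma)\,J(\mu,\ell_\phi)+c(\eta),\qquad c(\eta)=L\ln\frac1{1-\eta}+L\int_0^\eta\ln\frac1{\eta x^d}\,dx .$$
Theorem 2(i) now gives $I^*\le\ln(1/\gamma)R^*+c(\eta)$. Let $\gamma\uparrow1$ and then $\eta\downarrow0$.

(ii) The compact sets $\{\ell_\phi=0\}$ have empty intersection, so finitely many of them do. The average of the corresponding losses is at least some $\kappa>0$ on $U$. Hence $\sup_\phi\int\ell_\phi\,d\mu\ge\kappa$ for every $\mu$. By (6) and Theorem 2(i), $I^*\ge\kappa$ and $R^*\ge\kappa H$. For $d=1$, Theorem 2(ii) with $\mu=\lambda$ gives $R^*=O(LH)$. ∎

**Remark 1.** For $d\ge2$, a regret of order $T^{1-1/d}$ can be unavoidable even against a myopic agent. Let $\rho(a)=2\sum_ia_i$, and let $\Phi^\star$ contain all $C^2$-small perturbations in $C_c^\infty$ of a function equal to $-\sum_i\ln(2-u_i)$ on $U$. The unperturbed type has $r_\phi\equiv d$. Divide $U$ into cubes of side $\varepsilon=1/\lceil(2T)^{1/d}\rceil$. Against this type, some cube is never visited with probability at least $1/2$. A fixed small bump, rescaled to that cube and multiplied by $\varepsilon^2$, raises $\max r_\phi$ by order $\varepsilon$ and changes no response elsewhere. The regret against the perturbed type is then $\Omega(\varepsilon T)$. ⋄

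## 4 Discounted Quotas in General Stackelberg Games

We now keep the timing of Section 2.3 but allow arbitrary action sets and bounded measurable utilities for which measurable best responses exist. We take $v_{\rm p}\in[0,1]$. The regret of a policy, truthful or not, is $T$ times the Stackelberg value minus the principal's expected total utility, when the agent plays an optimal strategy. Theorem 1(i) remains valid with $\max_av_{\rm a}(u,a)$ in place of $\phi^\star(u)$. Lemmas 2 and 3 and inequality (8) also carry over unchanged.

### 4.1 Inducing Truthful Play in Any Query Procedure

A *query procedure* is a finite rooted tree in which each node $x$ carries an action $u(x)$ of the principal. At an internal node, she posts $u(x)$ and the response selects a child. At a leaf, $u(x)$ is her final choice. The leaves are thus the possible transcripts. The next result schedules such a tree in the way that Shannon coding assigns lengths to codewords (Cover and Thomas, 2006).

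**Theorem 3.** Consider a query procedure and a positive probability distribution $\pi$ on its leaves. There is a quota policy that executes the procedure, with other stages inserted between the queries, and has the following property. If the responses lead to a leaf $x$ of depth $q$, the policy posts $u(x)$ at every stage after the first $2q+H\ln(1/\pi(x))$.

In particular, suppose the tree has $N$ leaves and depth at most $q$. Suppose also that, for every type and all ways of breaking ties, best responses lead to a final choice whose payoff is within $\varepsilon$ of the Stackelberg value. Then a quota policy has regret at most
$$2q+H\ln N+\varepsilon T.\quad\diamond$$

*Proof.* For any node $x$, let $\pi(x)$ be the total probability of the leaves below it. Assign stage 1 to the root, and assign to each child $y$ of $x$ the stage
$$t(y)=t(x)+1+\Big\lceil H\ln\frac{\pi(x)}{\pi(y)}\Big\rceil .$$
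By (3), $W_{t(y)}\le W_{t(x)+1}\,\pi(y)/\pi(x)$. Summing over the children gives $\sum_yW_{t(y)}\le W_{t(x)+1}$. Working up from the leaves, define
$$Q^x=\Big(W_{t(x)}-\sum_yW_{t(y)}\Big)\delta_{u(x)}+\sum_yQ^y,$$
where the sums are empty at a leaf. This measure has mass $W_{t(x)}$. When $t(x)\le T$, the coefficient of $\delta_{u(x)}$ is at least $w_{t(x)}$.

The principal starts with the ledger of the root. At an internal node $x$, she holds $Q^x$ at stage $t(x)$ and posts $u(x)$. Whichever child $y$ is selected, the remaining ledger dominates $Q^y$. The excess has mass $W_{t(x)+1}-W_{t(y)}$. She spends it proportionally over the stages before $t(y)$, ignoring the responses, and so holds $Q^y$ at stage $t(y)$ unless the horizon has ended. At a leaf, the ledger is concentrated on the final choice.

This is a quota policy by Lemma 3. Summing along the path to a leaf $x$ of depth $q$ gives $t(x)-1\le2q+H\ln(1/\pi(x))$. By Theorem 1(i), every optimal strategy almost surely best-responds throughout. Taking $\pi$ uniform gives the regret bound. ∎

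### 4.2 Truthfulness is Free in the Worst Case

Theorem 2(i) concerns truthful policies only. We conclude by showing that, in a family of finite games, $J$ also limits all other policies when the agent's preferences are unfavorable.

Let $U$ be finite, and let $\ell_1,\dots,\ell_N:U\to[0,1]$ each have minimum zero. Let $A=\{0,1,\dots,N\}$, with $v_{\rm p}(u,0)=0$ and $v_{\rm p}(u,i)=1-\ell_i(u)$. We call utilities for the types $1,\dots,N$ *revealing* if action $i$ is the unique best response of type $i$ to every $u$. Type $i$ then has Stackelberg value one and loss $\ell_i$, and a single myopic response identifies him. Put $J^*=\min_\mu\max_iJ(\mu,\ell_i)$.

**Theorem 4.**

(i) One quota policy has regret at most $J^*+1$ for all revealing utilities and all types.

(ii) For every $\varepsilon>0$, there are revealing utilities under which every policy, truthful or not, has regret at least $J^*-\varepsilon$ for some type. ⋄

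*Proof.* (i) Let $\mu$ attain $J^*$. The principal posts a fixed action at stage 1. She then spends the ledger $W_2\mu$ in decreasing order of $\ell_{a_1}$, using any order if $a_1=0$. Play is truthful by Lemma 3 and Theorem 1(i). Integrating (8) over the superlevel sets of $\ell_i$ bounds the regret by $1+J(\mu,\ell_i)$.

(ii) Each $J(\cdot,\ell_i)$ is convex and piecewise linear on the simplex, so it is a maximum of finitely many linear functions there. Apply the minimax theorem to this finite collection, and average the functions that belong to each $i$. We obtain a distribution $\pi$ on types and functions $g_i:U\to\mathbb R$ such that
$$\int g_i\,d\mu\le J(\mu,\ell_i)\ \text{ for all }\mu,\qquad\sum_i\pi_ig_i(u)\ge J^*\ \text{ for all }u.$$
Let $G=\max_i(\max g_i-\min g_i)$, choose $K>HG$, and define the revealing utilities
$$v_{\rm a}(u,a;i)=g_i(u)-\varepsilon\mathbf 1\{a=0\}-K\mathbf 1\{a\notin\{0,i\}\}.$$

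Fix a policy and an optimal strategy for each type. Type $i$ almost surely plays only $0$ or $i$. Indeed, at a stage $t$ where he would do otherwise, switching permanently to $i$ saves at least $Kw_t$ and loses at most $GW_{t+1}\le GHw_t$. The principal therefore loses at least $\ell_i(u_t)$ at each stage.

Let $H\mu_i=\sum_tw_t\mathbb P(u_t\in\cdot\,)$ under the strategy of type $i$. Define $\mu_0$ in the same way for the strategy that always plays $0$. That strategy is available to every type, so optimality gives $\int g_i\,d\mu_i\ge\int g_i\,d\mu_0-\varepsilon$. By Lemma 2(c), the regret against type $i$ is at least
$$J(\mu_i,\ell_i)\ge\int g_i\,d\mu_i\ge\int g_i\,d\mu_0-\varepsilon .$$
The $\pi$-average of the right-hand side is at least $J^*-\varepsilon$. ∎

**Remark 2.** Take $U=\{1,\dots,N\}$ with $N\ge2$ and $\ell_i(u)=\mathbf 1\{u\ne i\}$, so that $J^*=\tau(1/N)$. If $\gamma^T\le1/N$, Lemma 2(b) gives
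$$J^*\ge\frac{\ln(N/2)}{\ln(1/\gamma)}\ge(H-1)\ln(N/2).$$
Theorem 3 with $q=1$ gives regret at most $2+H\ln N$. The leading constant of its overhead therefore cannot be improved as $H,N\to\infty$, even by giving up truthful play. ⋄

## 5 Concluding Remarks

We studied how a principal can learn from a non-myopic agent while keeping truthful play exactly optimal. For nonparametric costs, truthfulness fixes the expected discounted frequency of every set of incentives and leaves her only their timing. When she is more patient than the agent, timing is enough to learn and exploit a continuous type without penalties. The resulting regret is given by $J$, up to the error terms of Theorem 2.

These results use a known discount factor and noiseless observations. The lower bounds of Section 3 also use Assumption 2, so a principal who knows a parametric form of the cost exactly may do better than a quota. Computing an optimal measure $\mu$ efficiently and extending the regret formula to noisy monitoring remain open.
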